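# Reflection and order dependence in confidence distribution selection of random effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. select effects in a generalized linear mixed model by penalizing a normal confidence density for the regression coefficients and the Cholesky factor of the random effect covariance. The normal approximation fails whenever there is a random effect to remove. We determine what their estimator does in that case. We assume fixed dimension and standard likelihood conditions on the covariance scale, and use the observed information and first-power adaptive weights.

Within the published tuning range $n^{-1}\ll\lambda\ll n^{-1/2}$, selection is consistent exactly when $\lambda\gg n^{-3/4}$. For such $\lambda$ we find the limit law under every ordering of the random effects. If the superfluous effects come last, the estimator retains the error that maximum likelihood incurs by fitting their variances, with its sign reversed. The oracle property then fails in every regular Gaussian linear mixed model. If a superfluous effect precedes two informative ones, BIC tuning still finds the correct model. However, the covariance estimator is then inconsistent, under an information condition that holds for almost every covariance matrix in those linear models. A least squares correction computed from the same confidence density attains the oracle law under every ordering.

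**Keywords:** Adaptive LASSO, boundary parameter, Cholesky decomposition, confidence distribution, least squares approximation, singular information

## 1 Introduction

Penalized likelihood is expensive in generalized linear mixed models (GLMMs), because each evaluation requires integration over the random effects. Lu et al.[1] avoid this cost by fitting the full model once. They replace the likelihood by a normal confidence distribution (CD) centered at the maximum likelihood estimator (MLE), which gives the least squares approximation of Wang and Leng.[2] Random effects are removed through a group penalty on the rows of the Cholesky factor,[3] with adaptive weights.[4]

Their consistency and oracle theorems start from a $\sqrt n$-consistent, asymptotically normal MLE of that factor. When a row of the true factor is zero, its estimate is of order $n^{-1/4}$ with non-vanishing probability. The premise therefore excludes every case in which a random effect should be removed. The estimator is nevertheless well defined. What does it converge to, and does the answer depend on where the superfluous effect is listed?

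The behavior of the unpenalized fit is well understood. Self and Liang[5] and Andrews[6] derived its limit at a boundary. For orthant constraints, Lee et al.[7] recently described how the boundary skews the unconstrained coordinates. Rotnitzky et al.[8] treated singular information, and Ekvall and Bottai[9] built confidence regions that accommodate it for scale parameters in mixed models. Wald statistics are known to acquire anomalous constant factors at singular hypotheses[10] and to behave poorly for variance components.[11] On the selection side, Müller et al.[12] noted that Cholesky-based methods depend on the order of the effects. The closest asymptotic theory is that of Yoshida and Yoshida,[13] who penalize a quasi-likelihood on the covariance scale and show that the boundary can prevent consistent selection. To our knowledge, none of this work covers a penalized quadratic approximation taken in Cholesky coordinates.

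We show that this approximation creates errors of its own. Deleting a row of the factor moves the linearized variance from its estimate to *minus* its estimate, and the retained parameters adjust to that value. When the fitted covariance is singular, the approximation can also replace a rotation of the retained rows by a step along its tangent line. Under BIC tuning this step need not vanish, and it inflates the estimated variances.

Section 2 gives the assumptions. Section 3 treats deterministic tuning and presents a correction, and Section 4 treats BIC tuning. Section 5 contains two closed-form examples, and Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Generalized linear mixed models

For independent clusters $i=1,\dots,n$, let
$$g\{E(y_i\mid b_i)\}=X_i\beta+Z_i\Gamma b_i,\qquad b_i\sim N_q(0,I),$$
where $\Gamma$ is lower triangular with rows $\gamma_1,\dots,\gamma_q$. Put $D=\Gamma\Gamma^T$ and $\xi=(\beta,\phi)$, where $\phi$ is the dispersion parameter, if there is one. We write $\theta=(\xi,\Gamma)$ for Cholesky coordinates and $\psi=(\xi,D)$ for covariance coordinates. The dimensions and the true value $\psi_0$ are fixed.

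Split $\beta$ into $\beta_a$, containing the intercept and the nonzero coefficients, and $\beta_b$, whose true value is zero. Split $\{1,\dots,q\}$ into a set $A$ of $s$ informative random effects and a set $N$ of $k\ge1$ noise effects. The random intercept has index $1\in A$. We assume that $D_{0,AA}$ is positive definite, with Cholesky factor $G$, and that $D_0$ is zero elsewhere. The parameter of the true submodel is $\alpha=(\beta_a,\phi,D_{AA})$. Define
$$\nu=\text{the number of informative random effects listed after the first noise effect.}$$

A vector in the linear space containing $\psi$ has four blocks, $x=(x_\alpha,x_b,x_{AN},x_{NN})$. We identify a single block with the vector that is zero in the other three. Symmetric matrices carry the trace inner product. Let $\ell_n(\psi)$ be the log-likelihood, and assume the following.

**(C1)** The MLE $\hat\psi$ is consistent. On a convex neighborhood of $\psi_0$ relative to $\{D\succeq0\}$, $\ell_n$ is twice continuously differentiable up to the boundary.

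**(C2)** For a positive definite $\mathcal I$, $n^{-1/2}\nabla\ell_n(\psi_0)\to_d N(0,\mathcal I)$. Moreover, $-n^{-1}\nabla^2\ell_n\to_p\mathcal I$ uniformly on every sequence of neighborhoods shrinking to $\psi_0$.

By a *regular linear mixed model* we mean a Gaussian one with unknown error variance $\phi$, independent and identically distributed bounded designs of bounded size, and nonsingular $\mathcal I$, fitted over a compact relative neighborhood of $\psi_0$. Such a model satisfies (C1) and (C2) by the usual arguments.

Write $\|x\|_{\mathcal I}^2=\langle x,\mathcal Ix\rangle$. All projections below use this norm unless stated otherwise. Let $\Pi x=\mathcal I_{\alpha\alpha}^{-1}(\mathcal Ix)_\alpha$ be the projection onto the $\alpha$ block. Let $W\sim N(0,\mathcal I^{-1})$, and let
$$h=(h_\alpha,h_b,C,S)$$
be the projection of $W$ onto the cone $\{x:x_{NN}\succeq0\}$. The following lemma is essentially classical.[5,6]

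**Lemma 1.** *Under (C1) and (C2), $\sqrt n(\hat\psi-\psi_0)\to_d h$. The vector $\Pi h=\Pi W$ has the oracle law $N(0,\mathcal I_{\alpha\alpha}^{-1})$ and is independent of $(h_b,C,S)$. The probability $\pi_0=P(S=0)$ lies in $(0,1/2]$. If $k=1$, then $S=\max(W_{NN},0)$ and $\pi_0=1/2$.*

## 3 Regularized estimation with zero variance components

### 3.1 Form of the objective function

Let $n\hat\Sigma^{-1}$ be the observed information in Cholesky coordinates at $\hat\theta$. The CD-joint estimator $\tilde\theta$ of Lu et al.[1] minimizes $Q=L+n\lambda J$ over all $\xi$ and all lower triangular $\Gamma$, where
$$L(\theta)=n(\theta-\hat\theta)^T\hat\Sigma^{-1}(\theta-\hat\theta),\qquad 
J(\theta)=\sum_{f\ge1}\frac{|\beta_f|}{|\hat\beta_f|}+\sum_{m\ge2}\frac{\|\gamma_m\|}{\|\hat\gamma_m\|}.$$
Neither intercept is penalized. These are the weights used in their main simulations and data analyses. For these weights their tuning conditions are
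$$n\lambda\to\infty,\qquad n^{1/2}\lambda\to0.\tag{1}$$
We write $\tilde D$ and $\tilde\alpha$ for the resulting estimates.

Put $\hat{\mathcal I}=-n^{-1}\nabla^2\ell_n(\hat\psi)$ and $\hat\Lambda=-\nabla_D\ell_n(\hat\psi)$. The matrix $\hat\Lambda$ is the Lagrange multiplier of the constraint $D\succeq0$. Let $r=\operatorname{rank}\hat D$.

**Lemma 2.** *Under (C1) and (C2), the following hold with probability tending to one. The leading $r\times r$ block of $\hat\Gamma$ is invertible, and the last $q-r$ columns of $\hat\Gamma$ vanish. The observed information is positive definite, and*
$$L(\theta)=\|d(\theta)\|^2_{\hat{\mathcal I}}+2\operatorname{tr}(\hat\Lambda\Gamma\Gamma^T),\qquad 
d(\theta)=\sqrt n\,\bigl(\xi-\hat\xi,\ \hat\Gamma\Gamma^T+\Gamma\hat\Gamma^T-2\hat D\bigr).\tag{2}$$

If the noise rows of $\Gamma$ are zero, the $NN$ block of $d$ equals $-2\sqrt n\hat D_{NN}$. The displacement needed to reach the true submodel is half of this.

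### 3.2 Statistical properties of the estimator

Let $p_n$ be the probability that exactly the informative fixed and random effects are retained.

**Theorem 1.** *Assume (C1) and (C2), and let $\lambda$ be deterministic and satisfy (1). For every ordering of the random effects:*

*(1) (Selection consistency) $p_n\to1$ if and only if $n^{3/4}\lambda\to\infty$.*

*(2) (Below the threshold) If $n^{3/4}\lambda\to0$, then $p_n\to\pi_0\le1/2$.*

The ordering enters the limit law through the space
$$\mathcal T=\{T\in\mathbb R^{A\times N}:T_{mj}=0\text{ whenever }j>m\}.$$
Let $\mathcal V=\{(v,0,TS,0):v\text{ arbitrary},\ T\in\mathcal T\}$, and write the projection of $h+S$ onto this random subspace as
$$\Pi_{\mathcal V}(h+S)=(v_*,0,T_*S,0).\tag{3}$$
The matrix $T_*$ need not be unique, but $T_*S$ and $T_*ST_*^T$ are. Both are functions of $(h_b,C,S)$, so they are independent of $\Pi W$.

**Theorem 2.** *Assume (C1) and (C2), and let $\lambda$ be deterministic with $n^{3/4}\lambda\to\infty$ and $n^{1/2}\lambda\to0$.*

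*(1) (Limit law) For every ordering,*
$$\sqrt n(\tilde\alpha-\alpha_0)\to_d\Pi W+\Pi S-\Pi(T_*S)+T_*ST_*^T,\tag{4}$$
*where the last term is added to the $D_{AA}$ component.*

*(2) (Reflection) If $\nu=0$, then, jointly,*
$$\begin{aligned}\sqrt n(\hat\alpha-\alpha_0)&\to_d\Pi W-\Pi S-\Pi(h_b+C),\\ \sqrt n(\tilde\alpha-\alpha_0)&\to_d\Pi W+\Pi S.\end{aligned}$$
*The second limit is the oracle law if and only if $\mathcal I_{\alpha,NN}=0$. This condition fails in every regular linear mixed model.*

*(3) (Coverage) Let $\nu=0$ and $k=1$. Consider a smooth scalar function of $\alpha$ with gradient $c\ne0$ at $\alpha_0$. Compute its standard error from the inverse of the selected submatrix of $n\hat\Sigma^{-1}$, as in Lu et al. The interval of half-width $z$ standard errors has limiting coverage*
$$\Phi(z)+\Phi\!\left(\frac z{\sqrt{1+\kappa^2}}\right)-1,\qquad 
\kappa^2=\frac{\operatorname{Var}\langle c,\Pi(W_{NN})\rangle}{\operatorname{Var}\langle c,\Pi W\rangle}.\tag{5}$$

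*(4) (Heavy tails) Let $k=1$, and let $m\in A$ be listed after the noise effect. The limit law of $\sqrt n(\tilde D_{mm}-D_{0,mm})$ has mean $+\infty$.*

By part (2), selection removes the error caused by fitting $\beta_b$ and $D_{AN}$, but only reverses the error caused by fitting $D_{NN}$. In any coordinate where $\Pi(h_b+C)=0$, the two limits are mirror images about the oracle limit. They then have the same risk under every symmetric loss, so finding the correct model yields no first-order gain in that coordinate.

### 3.3 An alternative estimation

The overshoot in (2) can be corrected using $(\hat\theta,\hat\Sigma)$ alone. In this subsection, $a,b,A,N$ denote the selected sets. Let $\hat\Gamma_A$ and $\hat\Gamma_N$ be the corresponding rows of $\hat\Gamma$, and put
$$B=\hat D_{NA}\hat D_{AA}^{-1},\qquad\hat\Gamma^\perp=\hat\Gamma_N-B\hat\Gamma_A.$$
For a lower triangular $s\times s$ matrix $U$, define the $q\times q$ matrix $F$ by
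$$F_A=(I+U)\hat\Gamma_A,\qquad F_N=\tfrac12\hat\Gamma^\perp .$$
Let a subscript $[r]$ denote the leading $r\times r$ block. Let $\Omega$ be the skew-symmetric matrix, supported on that block, that agrees there with $\hat\Gamma_{[r]}^{-1}F_{[r]}$ above the diagonal. Then $\Gamma(U)=F-\hat\Gamma\Omega$ is lower triangular and affine in $U$.

Set $\beta_b=0$ and minimize $L\{\xi,\Gamma(U)\}$ over $(\beta_a,\phi,U)$. This is a linear least squares problem. At its solution, report
$$\alpha^c=\bigl(\beta_a,\ \phi,\ (I+U)\hat D_{AA}(I+U)^T\bigr).$$
When the noise effects come last, $\Omega=0$. The procedure then holds $\Gamma_{NA}$ at zero and $\Gamma_{NN}$ at half its estimate while fitting the other parameters.

**Theorem 3.** *(Oracle property) Assume (C1) and (C2), and use any consistent selection rule. For every ordering, $\sqrt n(\alpha^c-\alpha_0)\to_dN(0,\mathcal I_{\alpha\alpha}^{-1})$.*

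## 4 Determination of the tuning parameter by BIC

Lu et al.[1] choose $\lambda\in[0,\infty)$ to minimize
$$\mathrm{BIC}(\lambda)=L(\tilde\theta)+(\log n)\,\mathrm{df},$$
where df counts the nonzero coefficients and rows. A minimizer exists, because the solution path is continuous and eventually constant and df is lower semicontinuous.

Let $j$ be the first noise effect. For $m\in A$, let $x^{(m)}$ be the vector whose only nonzero part is column $j$ of the $AN$ block, set equal to column $m$ of $G$. When $\nu\ge2$, let $m_1<m_2$ be the last two elements of $A$, and consider the following condition.

**(C3)** $\|x^{(m_1)}-\Pi x^{(m_1)}\|_{\mathcal I}\ne\|x^{(m_2)}-\Pi x^{(m_2)}\|_{\mathcal I}$.

This excludes an exact symmetry. After adjustment for $\alpha$, the data must not be equally informative about the covariances of effect $j$ with the last two standardized informative effects.

**Theorem 4.** *Assume (C1) and (C2), and choose $\lambda$ by BIC.*

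*(1) (Selection consistency) For every ordering, $p_n\to1$ and $\tilde\beta$ is $\sqrt n$-consistent.*

*(2) (Limit law) If $\nu\le1$, the conclusions of Theorem 2 hold.*

*(3) (Inconsistency) If $\nu\ge2$ and (C3) holds, then*
$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}P\{\operatorname{tr}(\tilde D-D_0)>\epsilon\}\ \ge\ \pi_0>0.$$
*If also $k=1$, the left side equals $1/2$.*

*(4) (Genericity) In a regular linear mixed model with $\nu\ge2$, (C3) holds for Lebesgue-almost every $D_{0,AA}$.*

The inconsistency arises when $\hat D$ has rank $s$. A very small noise row then occupies a column of $\hat\Gamma$, leaving the informative rows below it with more free entries than their covariance requires. The minimizer moves these rows along the tangent to a rotation. Formula (2) records no change in their variances, although the step lengthens the rows. The penalty would suppress the step if $n\lambda\to\infty$, but on this event BIC chooses a solution with $n\lambda$ bounded.

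The same analysis covers the CD-separate estimator of $\Gamma$ in Lu et al. Its quadratic loss is $\min_\xi L$, so it is the CD-joint estimator with all fixed effects unpenalized. The proofs are unchanged when those terms are deleted from $J$. Theorem 1, the $D_{AA}$ component of (4), and the corresponding assertions of Theorem 4 therefore apply to it, with $\beta_a=\beta$.

## 5 Examples

**Example 1.** Consider a Gaussian linear growth curve observed at common times $t_1,\dots,t_m$, with $m\ge3$. There is a random intercept and a superfluous random slope. Let $\bar t$ be the mean time and $v=m^{-1}\sum_l(t_l-\bar t)^2>0$.

In an orthonormal basis beginning with the constant and linear contrasts, the true covariance is $\operatorname{diag}(\phi+mD_{11},\phi,\dots,\phi)$. Projecting the unit $D_{22}$ direction onto matrices of this form gives the components $mv/(m-1)$ for $\phi$ and $\bar t^{\,2}-v/(m-1)$ for $D_{11}$. Comparing the linear contrast with the $m-2$ residual contrasts gives
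$$\operatorname{Var}(W_{NN})=\frac{2\phi^2(m-1)}{(m-2)m^2v^2}.$$
The oracle variances are $2\phi^2/(m-1)$ for $\phi$ and $2m^{-2}\{(\phi+mD_{11})^2+\phi^2/(m-1)\}$ for $D_{11}$. Hence
$$\kappa_\phi^2=\frac1{m-2},\qquad 
\kappa_{D_{11}}^2=\frac{m-1}{m-2}\cdot\frac{\{\bar t^{\,2}/v-1/(m-1)\}^2}{(1+mD_{11}/\phi)^2+1/(m-1)}.$$

With three visits, the nominal 95% interval for $\phi$ has limiting coverage 89.2%, whatever the times and parameter values. With visits at ages 8, 10, 12 and 14 and $D_{11}=\phi$, the interval for $D_{11}$ has limiting coverage 60.5%. Centering the times removes almost all of the second deficit and none of the first.

**Example 2.** Fixed effects can also be biased. Assume (C1) and (C2) for clusters of two Poisson counts with means $\exp(\beta+u_1\pm u_2)$, where $(u_1,u_2)\sim N(0,D)$ and $u_2$ is superfluous. Let $Y_+$ and $Y_-$ be the sum and difference of the counts, and put $M=2e^{\beta+u_1}$.

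At the truth, the score for $\beta$ is $\dot\ell_\beta=Y_+-E(M\mid Y_+)$. The score for $D_{22}$ is
$$\tfrac12\{Y_-^2-E(M\mid Y_+)\}=\tfrac12\dot\ell_\beta+\tfrac12(Y_-^2-Y_+).$$
Given $Y_+$, the difference $Y_-$ is a sum of $Y_+$ independent signs. The last term is therefore orthogonal to the other scores, which are either functions of $Y_+$ or odd in $Y_-$. Its variance is $E(M^2)/2=2e^{2\beta+2D_{11}}$, the reciprocal of $\operatorname{Var}(W_{NN})$. Thus $(\Pi S)_\beta=S/2$, and the limit law of $\sqrt n(\tilde\beta-\beta)$ has mean $e^{-\beta-D_{11}}/(4\sqrt\pi)$.

## 6 Discussion

The BIC-tuned CD method is a consistent selection rule under every ordering, although the normal approximation that motivates it fails. The difficulties concern the estimates and intervals reported afterwards. Listing the informative random effects first is a real restriction, and an analyst cannot arrange it without knowing the model. The main simulations of Lu et al.[1] place the noise effect last, so they could not reveal the inconsistency in Theorem 4.

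Lu et al. recommend refitting the selected model in small samples. Our results give a reason to refit in large samples as well. When only the fitted summary is available, Theorem 3 provides the same first-order accuracy.

The results concern exact maximum likelihood and minimization of BIC over the whole half-line. They are pointwise in the parameter, and such oracle statements do not give uniform validity near zero effects.[14] Theorem 4 shows that the excess variance persists, but does not assert that it is large. We have not derived its limit distribution.

## References

1. Lu S-E, Kim S, Cheng JQ, Lin C, Goyal S and Jabbour S. Fixed and random effect selections in generalized linear mixed models. *Stat Methods Med Res*. DOI: 10.1177/09622802231221201.
2. Wang H and Leng C. Unified LASSO estimation by least squares approximation. *J Am Stat Assoc* 2007; **102**: 1039–1048.
3. Ibrahim JG, Zhu H, Garcia RI, et al. Fixed and random effects selection in mixed effects models. *Biometrics* 2011; **67**: 495–503.
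4. Zou H. The adaptive lasso and its oracle properties. *J Am Stat Assoc* 2006; **101**: 1418–1429.
5. Self SG and Liang KY. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J Am Stat Assoc* 1987; **82**: 605–610.
6. Andrews DWK. Estimation when a parameter is on a boundary. *Econometrica* 1999; **67**: 1341–1383.
7. Lee J, Bhattacharya A and Subba Rao S. Statistical inference for boundary constrained parameters. arXiv:2610.33321, 2026.
8. Rotnitzky A, Cox DR, Bottai M, et al. Likelihood-based inference with singular information matrix. *Bernoulli* 2000; **6**: 243–284.
9. Ekvall KO and Bottai M. Confidence regions near singular information and boundary points with applications to mixed models. *Ann Stat* 2022. DOI: 10.1214/22-AOS2177.
10. Drton M and Xiao H. Wald tests of singular hypotheses. *Bernoulli* 2016; **22**: 38–59.
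11. Battey HS and McCullagh P. An anomaly arising in the analysis of processes with more than one source of variability. *Biometrika* 2024.
12. Müller S, Scealy JL and Welsh AH. Model selection in linear mixed models. *Stat Sci* 2013; **28**: 135–167.
13. Yoshida J and Yoshida N. Quasi-maximum likelihood estimation and penalized estimation under non-standard conditions. arXiv:2211.13871, 2022.
14. Pötscher BM and Schneider U. On the distribution of the adaptive LASSO estimator. *J Stat Plan Inference* 2009; **139**: 2775–2790.
15. Alizadeh F, Haeberly JPA and Overton ML. Complementarity and nondegeneracy in semidefinite programming. *Math Program* 1997; **77**: 111–128.

## Appendix A: Proofs of Lemmas 1 and 2

Define $B$ and $\hat\Gamma^\perp$ as in Section 3.3, using the true sets. Put
$$h_n=\sqrt n(\hat\psi-\psi_0),\qquad C_n=\sqrt n\hat D_{AN},\qquad S_n=\sqrt n(\hat D_{NN}-B\hat D_{AN}).$$
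Then $\hat\Gamma^\perp\hat\Gamma_A^T=0$ and $\hat\Gamma^\perp(\hat\Gamma^\perp)^T=n^{-1/2}S_n$.

**Proof of Lemma 1.** Let $W_n=\mathcal I^{-1}n^{-1/2}\nabla\ell_n(\psi_0)$. Taylor's theorem gives
$$0\le\ell_n(\hat\psi)-\ell_n(\psi_0)=\langle\mathcal IW_n,h_n\rangle-\tfrac12\|h_n\|_{\mathcal I}^2\{1+o_p(1)\},$$
so $h_n=O_p(1)$. It also gives $n^{-1/2}\nabla\ell_n(\hat\psi)=\mathcal I(W_n-h_n)+o_p(1)$, so $\hat\Lambda=O_p(\sqrt n)$.

With probability tending to one, optimality of $\hat\psi$ gives $\nabla_\xi\ell_n(\hat\psi)=0$, $\hat\Lambda\succeq0$ and $\hat\Lambda\hat D=0$. In blocks,
$$\hat\Lambda_{NA}=-\hat\Lambda_{NN}B=O_p(1),\qquad\hat\Lambda_{AA}=B^T\hat\Lambda_{NN}B=O_p(n^{-1/2}),\qquad\hat\Lambda_{NN}S_n=0.\tag{6}$$
Every subsequential limit $(W,h,\Lambda)$ of $(W_n,h_n,n^{-1/2}\hat\Lambda_{NN})$ therefore satisfies
$$\mathcal I(h-W)=(0,0,0,\Lambda),\qquad S\succeq0,\quad\Lambda\succeq0,\quad\Lambda S=0.\tag{7}$$
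These conditions characterize the projection onto the cone and its multiplier. This proves joint convergence.

By (7), $\Pi h=\Pi W$. The $NN$ block of (7) reads $S-W_{NN}=\operatorname{Var}(W_{NN})\Lambda$. Thus $S$ is the projection of $W_{NN}$ onto the semidefinite cone in the metric $\operatorname{Var}(W_{NN})^{-1}$, and $\Lambda$ is a function of $W_{NN}$. It follows that $(h_b,C,S)$ is a function of $W-\Pi W$, which is independent of $\Pi W$.

Finally, $S=0$ exactly when $\operatorname{Var}(W_{NN})^{-1}W_{NN}\preceq0$. The assertions about $\pi_0$ follow from the symmetry and full support of this Gaussian matrix. ∎

**Convention.** The objective function depends on the data only through $(\hat\psi,\hat{\mathcal I},\hat\Lambda)$. By Skorokhod's representation, we may assume that $(h_n,\hat{\mathcal I},n^{-1/2}\hat\Lambda)$ converges almost surely. Including the indicator of the optimality conditions in the representation, we may also assume that they hold for all large $n$. From now on we fix a sample point outside a null set. Constants may depend on that point.

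**Proof of Lemma 2.** Put $\Delta=\Gamma-\hat\Gamma$. Differentiating $-\ell_n$ twice along the line from $\hat\theta$ to $\theta$ gives
$$L=\|d\|_{\hat{\mathcal I}}^2+2\operatorname{tr}(\hat\Lambda\Delta\Delta^T).$$
Since $\hat\Lambda\hat\Gamma=0$, this is (2).

The remaining claims need a general position argument, of a kind familiar in semidefinite programming.[15] Put $\Xi=S-\Lambda$, whose positive and negative parts are $S$ and $\Lambda$. By (7), $W$ is a Lipschitz function of $(h_\alpha,h_b,C,\Xi)$. Lipschitz maps between spaces of equal dimension preserve null sets, so
$$(h_\alpha,h_b,C,\Xi)\text{ has a Lebesgue density.}\tag{8}$$
In particular, all entries of $h_b$ and $C$ are nonzero, so the adaptive weights are eventually finite. Let $\rho=\operatorname{rank}S$. The following also hold almost surely.

(i) $\operatorname{rank}\Lambda=k-\rho$, because $\Xi$ is nonsingular.

(ii) The first $\rho$ rows of $S$ are linearly independent. This holds for almost every orthogonal conjugate of any given $\Xi$, and conjugation preserves Lebesgue measure.

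(iii) Form the matrix with $A$ rows $(I,0)$ and $N$ rows $(C^TD_{0,AA}^{-1},S)$, arranged in the original order. Its first $s+\rho$ rows are linearly independent.

To verify (iii), suppose that these rows include $s'$ rows from $A$, and hence $\rho+s-s'$ from $N$. Given $\Xi$ satisfying (ii), their Gram determinant is a polynomial in $C$. It is nonzero when the first $\rho$ rows of $C^TD_{0,AA}^{-1}$ vanish and the next $s-s'$ are the missing unit vectors. Now apply (8).

Rank is lower semicontinuous, so (i) and $\hat\Lambda_{NN}S_n=0$ imply, for large $n$,
$$\operatorname{rank}S_n=\rho,\qquad\operatorname{rank}\hat\Lambda=k-\rho,\qquad r=s+\rho,\qquad\ker\hat\Lambda=\operatorname{range}\hat\Gamma.\tag{9}$$
Properties (ii) and (iii) persist with $(C_n,\hat D_{AA},S_n)$ in place of their limits. The resulting matrix in (iii) becomes $\hat D$ after rescaling its $N$ rows and multiplying on the right by an invertible matrix. Hence the first $r$ rows of $\hat D$, and so of $\hat\Gamma$, are independent. This gives the stated form of $\hat\Gamma$. It is unique up to column signs, which do not affect $\tilde\xi$ or $\tilde D$.

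Suppose now that $L(\theta)=0$. Then $\xi=\hat\xi$, $\hat\Gamma\Delta^T+\Delta\hat\Gamma^T=0$ and $\hat\Lambda\Delta=0$. The leading block of the second equation makes $\hat\Gamma_{[r]}^{-1}\Delta_{[r]}$ both lower triangular and skew-symmetric, hence zero. Its off-diagonal block then shows that the first $r$ columns of $\Delta$ vanish. The other columns lie in $\operatorname{range}\hat\Gamma$ by (9) and begin with $r$ zeros, so they also vanish. Thus $L$ is positive definite. ∎

## Appendix B: Minimization over the true submodel

Put $\mu=n\lambda$. Let $\bar\theta$ minimize $Q$ subject to $\beta_b=0$ and $\Gamma_N=0$.

Setting the last $q-r$ columns of $\Gamma$ to zero leaves $d$ unchanged and increases no other term of $Q$. These columns therefore vanish at $\bar\theta$. The first $m$ rows of $\hat\Gamma$ span the first $\min(m,r)$ coordinates. The remaining candidates are thus exactly
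$$\Gamma_A=\hat\Gamma_A+U\hat\Gamma_A+T\hat\Gamma_N,\qquad U\text{ lower triangular},\quad T\in\mathcal T.$$
The representation need not be unique, and we fix any one for $\bar\theta$. Define
$$P=(\Gamma_A-\hat\Gamma_A)\hat\Gamma_A^T=U\hat D_{AA}+n^{-1/2}TC_n^T,\qquad H=\sqrt n(P+P^T),\tag{10}$$
and $u=\{\sqrt n(\beta_a-\hat\beta_a),\sqrt n(\phi-\hat\phi),H\}$. Since $\Gamma_A-\hat\Gamma_A=P\hat D_{AA}^{-1}\hat\Gamma_A+T\hat\Gamma^\perp$, we have the exact identities
$$d=\bigl(u,\ -h_{n,b},\ P\hat D_{AA}^{-1}C_n+TS_n-C_n,\ -2h_{n,NN}\bigr),\tag{11}$$
$$D_{AA}=\hat D_{AA}+n^{-1/2}H+P\hat D_{AA}^{-1}P^T+n^{-1/2}TS_nT^T.\tag{12}$$
The trace term in (2) becomes $2\operatorname{tr}(\hat\Lambda_{AA}D_{AA})$, where $\hat\Lambda_{AA}=O(n^{-1/2})$.

Let $\hat G$ be the Cholesky factor of $\hat D_{AA}$. With $U'=\hat G^{-1}U\hat G$,
$$U\hat D_{AA}+\hat D_{AA}U^T=\hat G(U'+U'^T)\hat G^T.$$
This map from lower triangular to symmetric matrices is a bijection with bounded inverse. We may therefore take $(u,T)$ as the free parameters. The matrix $P$ is linear in $(H,T)$, and
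$$\|P\|=O\{n^{-1/2}(\|H\|+\|T\|)\}.\tag{13}$$

**Lemma 3.** *The following hold at $\bar\theta$, with bounds uniform in $0\le\mu\le\sqrt n$.*

*(a) $d=O(1)$ and $L=O(1)$, and no informative effect is removed.*

*(b) If $\mu\ge1$, then $P=O(1/\mu)$. If $\nu\le1$ or $S\succ0$, then $P=O(n^{-1/2})$. In each of these cases $TS_n$ and $TS_nT^T$ are bounded.*

*(c) Along any subsequence on which $\mu=o(\sqrt n)$ and $P\to0$,*
$$d\to d_*:=\Pi_{\mathcal V}(h+S)-(h+S),\qquad TS_nT^T\to T_*ST_*^T.$$

**Proof.** (a) Let $J_0$ be the number of penalized informative effects. At $(u,T)=0$ we have $J=J_0$ and $L=O(1)$. For every candidate and every $m\in A$, the Cauchy–Schwarz inequality gives
$$\frac{\|\gamma_m\|}{\|\hat\gamma_m\|}\ge1+\frac{H_{mm}}{2\sqrt n\hat D_{mm}}.\tag{14}$$
Together with the triangle inequality for $\beta_a$, this gives $J\ge J_0-O(\|u\|/\sqrt n)$. Comparing objective values yields $L(\bar\theta)\le O(1+\|u\|)$. Since $L\ge c\|d\|^2\ge c\|u\|^2$ for some $c>0$, both $d$ and $L$ are bounded. The last claim follows from (14) and the bound on $u$.

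(b) By (ii) and (9), the maps $T\mapsto TS_n$ and $T\mapsto TS$ on $\mathcal T$ have the same rank for large $n$. Indeed, a row preceded by $l$ noise effects contributes $\min(l,\rho)$ to both ranks. The nonzero singular values of the first map are therefore bounded away from zero. Let $T'$ be the Euclidean projection of $T$ onto the orthogonal complement of its kernel in $\mathcal T$. Then
$$T'S_n=TS_n,\qquad T'S_nT'^T=TS_nT^T,\qquad\|T'\|=O(\|TS_n\|).\tag{15}$$
Whenever $P$ is bounded, (a) and (11) bound $TS_n$, and (15) bounds $T'$ and $TS_nT^T$.

If $\nu\le1$, only the last row of $TC_n^T$ can be nonzero. Then $P\hat D_{AA}^{-1}$ is lower triangular, so $P$ is determined by $H$ and is $O(n^{-1/2})$. If $S\succ0$, then (11) and (13) give $\|T\|\le O(1+n^{-1/2}\|T\|)$. Hence $T$ is bounded, and again $P=O(n^{-1/2})$.

Now let $\mu\ge1$. The comparison in (a) bounds $J$, and hence the penalized rows. The first row is bounded because $H_{11}$ is. Thus $P$ is bounded.

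Compare $\bar\theta$ with the candidate $(u,T')$. Its matrix $P'$ is $O(n^{-1/2})$ by (13), and $K=P-P'$ is skew-symmetric. By (11) and (12), the two values of $L$ differ by $O(\|K\|)$, and
$$D_{AA}-D'_{AA}=K\hat D_{AA}^{-1}K^T+O(n^{-1/2}\|K\|).$$
The diagonal entries of $D_{AA}$ and $D'_{AA}$ are bounded above and away from zero. By skew symmetry, the rows of $K$ other than the first carry at least half of its squared Frobenius norm. Hence
$$J-J'\ge c\|K\|^2-O(n^{-1/2}\|K\|).$$
Optimality of $\bar\theta$ gives $c\mu\|K\|^2\le O(\|K\|)$. Thus $K=O(1/\mu)$, and so $P=O(1/\mu)$.

(c) Differentiate $Q$ at $\bar\theta$ in a fixed direction $(\dot u,\dot T)$. By (12), (13) and the bound on $TS_n$, the derivatives of $P$ and $\alpha$ are $O(n^{-1/2})$. The derivatives of $\mu J$ and of the trace term therefore tend to zero. Stationarity gives
$$\langle d,\hat{\mathcal I}(\dot u,0,\dot TS_n,0)\rangle\to0.$$
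So every limit point of $d$ is $\mathcal I$-orthogonal to $\mathcal V$. By (11) and (15), it also lies in $\mathcal V-(h+S)$. It must therefore equal $d_*$. Every limit point $T_\infty$ of the bounded sequence $T'$ satisfies $T_\infty S=T_*S$, which gives the second limit. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By Lemma 3(a), the correct model is selected exactly when $\tilde\theta=\bar\theta$. By convexity, this is equivalent to the following inequalities at $\bar\theta$:
$$|\hat\beta_f|\left|\frac{\partial L}{\partial\beta_f}\right|\le\mu\quad(f\in b),\qquad\|\hat\gamma_l\|\left\|\frac{\partial L}{\partial\gamma_l}\right\|\le\mu\quad(l\in N).\tag{16}$$

Put $R=\hat{\mathcal I}d$, and let $R_D$ be its matrix part. Then $\partial L/\partial\beta_f=2\sqrt nR_f$, and $\partial L/\partial\Gamma$ is the lower triangle of
$$4\sqrt nR_D\hat\Gamma+4\hat\Lambda\Gamma.$$
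For $1\le\mu\le\sqrt n$, Lemma 3 and (6) show that $R$ and $\hat\Lambda\Gamma$ are bounded. Also $\hat\beta_f=O(n^{-1/2})$ for $f\in b$, and $\|\hat\gamma_l\|^2=n^{-1/2}S_{n,ll}+O(n^{-1})$. If $S=0$, then $S_n=0$ eventually, by (9). Consequently there is a finite $M\ge1$ such that (16) holds for all large $n$ whenever $\mu_n^*\le\mu\le\sqrt n$, where
$$\mu_n^*=\begin{cases}M,&S=0,\\ Mn^{1/4},&S\ne0.\end{cases}\tag{17}$$
This proves sufficiency in part (1). It also shows that, on $\{S=0\}$, selection is eventually correct throughout the range (1).

Suppose that $S\ne0$, and let $j$ be the first noise index. By (ii), $S_{jj}>0$. Under (1), Lemma 3 gives $d\to d_*$. The first column of $\hat\Gamma$ converges to the first column of $G$ on $A$ and to zero on $N$. With $x^{(1)}$ as in Section 4,
$$n^{-1/4}\|\hat\gamma_j\|\left|\frac{\partial L}{\partial\Gamma_{j1}}\right|\to\zeta:=2S_{jj}^{1/2}\,|\langle x^{(1)},\mathcal Id_*\rangle|.$$

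The first row of every $T\in\mathcal T$ is zero, whereas $G_{11}>0$. Thus $x^{(1)}\notin\mathcal V$. For fixed $\Xi$, the inner product $\langle x^{(1)},\mathcal Id_*\rangle$ is affine in $C$. Its derivative in the direction $x^{(1)}$ is $-\|x^{(1)}-\Pi_{\mathcal V}x^{(1)}\|_{\mathcal I}^2\ne0$. By (8), $\zeta>0$ almost surely on $\{S\ne0\}$.

If $\mu/n^{1/4}\to0$, then (16) eventually fails on this event, which proves part (2). Finally, $\zeta$ is positively homogeneous of degree $3/2$ in $W$, and positive multiples of $W$ have mutually equivalent laws. Hence $P(\zeta>c)>0$ for every finite $c$. If $\mu/n^{1/4}\le c$ along a subsequence, then (16) eventually fails along it on $\{\zeta>c\}$. This proves necessity in part (1). ∎

**Proof of Theorem 2.** (1) By (17), $\tilde\theta=\bar\theta$ eventually. Lemma 3 gives $P=o(n^{-1/4})$ and $u\to v_*-h_\alpha$. By (12),
$$\sqrt n(\tilde\alpha-\alpha_0)\to v_*+T_*ST_*^T.$$
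The $\alpha$ block is contained in $\mathcal V$, so applying $\Pi$ to (3) gives $v_*+\Pi(T_*S)=\Pi W+\Pi S$. This proves (4).

(2) If $\nu=0$, then $\mathcal T=\{0\}$, which gives the second limit. The first follows from $\Pi W=\Pi h=h_\alpha+\Pi(h_b+C)+\Pi S$.

By independence and a comparison of second moments, $\Pi W+\Pi S$ has the law of $\Pi W$ exactly when $\Pi S=0$ almost surely. Since $S=W_{NN}$ whenever $W_{NN}\succ0$, this is equivalent to $\mathcal I_{\alpha,NN}=0$.

In a regular linear mixed model, put $V=\phi I+ZD_0Z^T$. The cross information between $\phi$ and $D_{ll}$, for $l\in N$, is $\frac12E\|V^{-1}Ze_l\|^2$, where $e_l$ is a unit coordinate vector. It is positive, because otherwise $Ze_l=0$ almost surely and $\mathcal I$ would be singular.

(3) For $\nu=0$, the retained rows of $\tilde\Gamma$ form the Cholesky factor of $\tilde D_{AA}$. By (2) and (6), the selected submatrix of $\hat\Sigma^{-1}$ converges to the oracle information in these coordinates. By the delta method, the studentized error converges, up to sign, to $N_1+\kappa\max(N_2,0)$ with independent standard normal $N_1$ and $N_2$. The event $N_2\le0$ contributes $\Phi(z)-1/2$ to the coverage. By symmetry, its complement contributes $\frac12P(|N_1+\kappa N_2|\le z)$. The sum is (5).

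(4) On $\{S>0\}$ we have $h=W$, and $\mathcal V$ is a fixed subspace containing the coordinate direction of $C_m$. Hence $w=(T_*S)_m$ is linear in $W$, with coefficient one on $C_m$. Its conditional variance given $S$ is a constant $c>0$. The $(m,m)$ entry of $T_*ST_*^T$ is $w^2/S$, and
$$E(w^2/S;\,S>0)\ge c\,E(1/S;\,S>0)=\infty.$$
This entry is zero on $\{S=0\}$, and the other terms in (4) are integrable. ∎

## Appendix D: Proof of Theorem 3

It suffices to consider the estimator computed with the true sets. Skew symmetry of $\Omega$ and the identity $\hat\Lambda\hat\Gamma=0$ show that the right side of (2) is unchanged when $\Gamma(U)$ is replaced by $F$.

Define $u$ as in Appendix B with $T=0$. It parametrizes $(\beta_a,\phi,U)$ bijectively, and $U=O(n^{-1/2}\|u\|)$. By (6), $\hat\Lambda_{NN}\hat\Gamma^\perp=0$ and $\hat\Lambda_{AN}\hat\Gamma^\perp=0$. Substitution in (2) gives
$$L=\bigl\|(u,\ -h_{n,b},\ UC_n-C_n,\ S_n-2h_{n,NN})\bigr\|_{\hat{\mathcal I}}^2+2\operatorname{tr}(\hat\Lambda_{AA}F_AF_A^T).$$
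This is a quadratic polynomial in $u$. Its coefficients converge to those of the strictly convex function $\|(u,-h_b,-C,-S)\|_{\mathcal I}^2$, whose minimizer is $\Pi h-h_\alpha$. The minimizers therefore converge, and
$$\sqrt n(\alpha^c-\alpha_0)=h_{n,\alpha}+u+o(1)\to\Pi h=\Pi W.\qquad∎$$

## Appendix E: Proof of Theorem 4

(1) Let $\theta^*$ be the solution at the value $\mu_n^*$ in (17), and let $\mathrm{df}_0$ be the true model size. Then $\theta^*$ has the correct support, and its BIC is $\mathrm{df}_0\log n+O(1)$.

If an informative effect is omitted, $d$ has a coordinate equal to $-\sqrt n\hat\beta_f$ or $-2\sqrt n\hat D_{mm}$, so $L\ge cn$. A strict supermodel has BIC at least $(\mathrm{df}_0+1)\log n$. The BIC solution $\tilde\theta$ therefore eventually has the correct support and satisfies $L(\tilde\theta)\le L(\theta^*)$.

Suppose that its tuning value exceeds $\mu_n^*$. Adding the optimality inequalities for the two tuning values gives $J(\tilde\theta)\le J(\theta^*)$. Then $\tilde\theta$ also minimizes $Q$ at $\mu_n^*$, so it equals $\theta^*$. In either case,
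$$\tilde\theta=\bar\theta\ \text{ for some }\mu\le\mu_n^*.\tag{18}$$
Lemma 3(a) now gives the rate for $\tilde\beta$.

(2) By (18), $\mu=o(\sqrt n)$, and Lemma 3(b) gives $P=O(n^{-1/2})$. The proof of Theorem 2 applies without further change.

(3) Work on $\{S=0\}$. For large $n$, $S_n=0$ and the value $\mu$ in (18) is bounded. By (12),
$$\operatorname{tr}(\tilde D-D_0)=\operatorname{tr}(P\hat D_{AA}^{-1}P^T)+O(n^{-1/2}).\tag{19}$$
We show that $\liminf\|P\|>0$ almost surely on this event. Suppose that $P\to0$ along a subsequence. Lemma 3(c) then gives $d\to\Pi h-h$ along it.

Put $K_0=e_{m_1}e_{m_2}^T-e_{m_2}e_{m_1}^T\in\mathbb R^{A\times A}$. We claim that $\dot P=\hat GK_0\hat G^T$ is a feasible direction. Since $\nu\ge2$, we have $j<m_1$, so $\dot T=\sqrt n\,t\,e_{m_1}e_j^T$ belongs to $\mathcal T$ for every real $t$. By (10), it is enough to choose $t$ so that
$$K_0-t(\hat G^{-1}e_{m_1})(\hat G^{-1}C_ne_j)^T$$
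is lower triangular, since this matrix can then be taken as $\hat G^{-1}\dot U\hat G$. Its only possible nonzero entry above the diagonal is in position $(m_1,m_2)$ and equals
$$1-t(\hat G^{-1}C_n)_{m_2j}/\hat G_{m_1m_1}.$$
By (8), $(G^{-1}C)_{m_2j}\ne0$ almost surely, so a suitable $t$ exists for large $n$.

In this direction $\dot H=0$. Holding $\beta_a$ and $\phi$ fixed, (11) and (12) give
$$\dot d=(0,0,\hat GK_0\hat G^{-1}C_n,0),\qquad\dot D_{AA}=O(\|P\|)\to0.$$
As $\mu$ is bounded, the derivatives of the penalty and of the trace term tend to zero. Stationarity therefore implies $\mathcal Q(h)=0$, where
$$\mathcal Q(x)=\bigl\langle x-\Pi x,\ \mathcal I(0,0,GK_0G^{-1}x_{AN},0)\bigr\rangle.$$

For $x=x^{(m_1)}+x^{(m_2)}$, the vector to which $\mathcal I$ is applied is $x^{(m_1)}-x^{(m_2)}$. Hence, by (C3),
$$\mathcal Q(x)=\|x^{(m_1)}-\Pi x^{(m_1)}\|_{\mathcal I}^2-\|x^{(m_2)}-\Pi x^{(m_2)}\|_{\mathcal I}^2\ne0.$$
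Thus $\mathcal Q$ is a nonzero polynomial on $\{x_{NN}=0\}$. By (8), the event $\{S=0,\ \mathcal Q(h)=0\}$ has probability zero. This proves that $\liminf\|P\|>0$ almost surely on $\{S=0\}$. The stated lower bound follows from (19) and Fatou's lemma.

If $k=1$, the complementary event is $\{S>0\}$. There, Lemma 3(b) and (12) give $\tilde D-D_0=O(n^{-1/2})$. The limit therefore equals $\pi_0=1/2$.

(4) In a regular linear mixed model, the squared information norm of a direction $(\dot\beta,\dot\phi,\dot D)$ is
$$E(\dot\beta^TX^TV^{-1}X\dot\beta)+\tfrac12E\operatorname{tr}\bigl[\{V^{-1}(\dot\phi I+Z\dot DZ^T)\}^2\bigr],\qquad V=\phi I+Z_AGG^TZ_A^T.$$
The designs are bounded and $V\succeq\phi I$. Hence $\mathcal I$ is real analytic in $G$ on the whole space of lower triangular matrices. Its null space does not depend on $G$, so it is positive definite throughout. The difference between the squares of the two sides of (C3) is therefore analytic in $G$.

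At a matrix with $G_{m_2m_2}=0$ and $G_{m_1m_1}\ne0$, the vector $x^{(m_2)}$ vanishes, while $x^{(m_1)}$ has a nonzero $AN$ block. The difference is nonzero there, so its zero set is Lebesgue-null. Since $G\mapsto GG^T$ is a diffeomorphism on factors with positive diagonal, (C3) holds for almost every $D_{0,AA}$. ∎
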